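# The Price of Task Diversity: Pretraining Thresholds for Query-equivariant In-context Learning of Single-index Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context generalization is known to require a sufficiently diverse pool of pretraining tasks. We show that, for a fixed number of prompts, it can also be destroyed by too much diversity. We study single-index tasks with spherical inputs in dimension $d$, Gaussian label noise, and $N$ prompts drawn from a pool of $N_0$ tasks. The learner may have any architecture, provided that its training is equivariant under rotations of the query.

For bounded regular teachers of spherical generative exponent $k\ge2$, the threshold is
$$N_*=\min\{N_0d^{k/2},\ \sqrt{N_0d^{k+1}},\ d^k\},$$
up to factors $d^{\varepsilon}$. Below it, learners of degree at most a small power of $d$ cannot asymptotically beat a constant prediction. Above it, with contexts longer than $d^{k/2+\varepsilon}$, a polynomial-time learner has vanishing error on the pool, and also on new tasks if $N_0\ge d^{1+\varepsilon}$.

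For smooth teachers with a linear component, training contexts of length $L\ge d^{1/2+\varepsilon}$, and pools and test contexts larger than $d^{1+\varepsilon}$, the generalization threshold is
$$\max\{d^2,\min\{\sqrt{N_0d^3/L},\ d^3/L\}\}.$$
Here the lower bound has no degree restriction. When $k\ge3$, or when $\sqrt d\ll L\ll d$ in the second setting, there are therefore budgets at which generalization occurs only inside a window of pool sizes.

## 1 Introduction

A model learns in context when it solves a new task from the examples in its prompt, with its weights fixed. The procedure that it runs on the prompt must itself be acquired during pretraining, and the amount and diversity of the pretraining data decide whether this happens. Raventós et al. [1] observed a task-diversity threshold beyond which a Transformer generalizes to unseen tasks. Solvable models of linear attention place this threshold at order $d$ tasks and require order $d^2$ prompts [2, 3, 4].

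Gu, Xu and Zdeborová [5] developed this picture for single-index targets. They compare a kernel learner with a feature learner as the number of prompts $N$, the pool size $N_0$ and the context lengths vary. Their finite-sample formulas use the replica method, concern two architectures, and assume a nonzero first Hermite coefficient $\mu_1$. They leave the case $\mu_1=0$ open. Other work gives pretraining guarantees for particular Transformers on single-index tasks [6, 7]. For a single task, the cost of efficient learning is governed by the generative exponent [8, 9].

We ask how many prompts the *best* learner needs, and how this number depends on the pool. Some restriction on the learner is necessary, since a hard-wired in-context algorithm needs no pretraining. We keep one property of both learners in [5]: they do not know beforehand how the coordinates of the query correspond to those of the demonstrations. We call this *query equivariance*.

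Our contributions are the following. All thresholds hold up to factors $d^\varepsilon$.

- **The pretraining threshold without a linear component.** For bounded regular teachers of spherical generative exponent $k\ge2$ and contexts longer than $d^{k/2}$, we determine the memorization and generalization thresholds at every pool size. A polynomial-time learner matches a low-degree lower bound. Generalization costs $d^{1+k/2}$ prompts when $N_0\approx d$, and $d^k$ prompts when tasks never repeat.

- **An information-theoretic threshold with a linear component.** For smooth teachers with $\mu_1\neq0$, including linear regression and the teacher in the experiments of [5], we determine the generalization threshold over all query-equivariant learners. This requires training contexts longer than $\sqrt d$ and test contexts longer than $d$.

- **A second task-diversity transition.** For $k\ge3$, and for $\mu_1\ne0$ with short training contexts, enlarging the pool at a suitable fixed budget first enables generalization and then prevents it. The obstruction is a low-degree barrier in the first case and a lack of information in the second.

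Benefits of repetition have been observed in experiments [10, 11]. Zucchet et al. [12] derive a speed-up from repeated inputs for gradient flow on a toy attention model. Those results concern particular training procedures. We are not aware of an earlier architecture-independent lower bound for in-context pretraining that grows with the pool size and is matched by an algorithm.

We build on several known ideas. Turning equivariance into a hidden random rotation comes from [13, 14]. Our low-degree argument adapts the cumulant method of Schramm and Wein [15] to non-additive observations. We bound Haar cumulants using the integration-by-parts identity employed by Chatterjee [16]; see [17, 18] for related Weingarten estimates. Our single-task subroutine is a version of harmonic tensor unfolding [9, 19], and grouping short prompts by task is in the spirit of [20].

## 2 Settings

### 2.1 Task

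We use the model of [5], rescaled to unit vectors. Let $\pi$ be the uniform measure on $\mathbb S^{d-1}$, and put
$$f_a(x)=\sigma(\sqrt d\,a\cdot x),\qquad V=\operatorname{Var}_{x\sim\pi}f_a(x).$$
A *sample from task $a$* is a pair $z=(x,y)$ with $x\sim\pi$ and $y=f_a(x)+\xi$. Here $\xi\sim\mathcal N(0,\Delta)$ is independent noise and $\Delta>0$ is fixed.

The pool $a^1,\dots,a^{N_0}$ is i.i.d. from $\pi$. Prompt $\mu\in\{1,\dots,N\}$ draws an independent uniform index $\tau^\mu$ and has task $a_\mu=a^{\tau^\mu}$. It contains $L$ demonstrations and one labeled query $z_\mu=(x_\mu,y_\mu)$, all independent samples from $a_\mu$. The dataset $\mathcal D$ consists of these prompts. The tasks and indices are not observed.

At inference, the learner receives a context $\mathcal C$ of $\widetilde L$ noiseless demonstrations from a task $a_0$, and a query $x_0\sim\pi$. Its error is $\mathbb E(\widehat y-f_{a_0}(x_0))^2$, averaged over all randomness. This is the *memorization error* $\mathcal E_M$ when $a_0$ is uniform in the pool, and the *generalization error* $\mathcal E_G$ when $a_0$ is a fresh draw from $\pi$. The best constant prediction has error $V$.

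### 2.2 Learners

A learner is a measurable, possibly randomized map $\widehat y(\mathcal D;\mathcal C,x_0)$. It may know the teacher and all size parameters. For $O\in SO(d)$, let $O\mathcal D$ be the dataset with each training query $x_\mu$ replaced by $Ox_\mu$ and everything else unchanged.

**Definition 1.** A learner is *query-equivariant* if $\widehat y(O\mathcal D;\mathcal C,Ox_0)$ and $\widehat y(\mathcal D;\mathcal C,x_0)$ have the same law for all $O,\mathcal D,\mathcal C,x_0$.

Both learners of [5] have this property when ties between minimizers are broken symmetrically, because an orthogonal change of the attention matrix absorbs the rotation. So does gradient descent on any network that reads the query through a separate weight matrix with i.i.d. Gaussian initialization. Architectures that tie the query weights to the demonstration weights need not have it.

**Definition 2.** A learner has *degree at most $K$* if $\widehat y$ is a polynomial of total degree at most $K$ in the training queries $x_1,\dots,x_N$. Its coefficients may be arbitrary functions of all labels, all demonstrations, the test prompt and the random seed.

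Lower bounds for growing degree are a standard form of evidence for computational hardness [15]. They are not lower bounds against every polynomial-time algorithm.

### 2.3 Teachers

Let $P_l$ be the degree-$l$ orthonormal polynomial for the law of $a\cdot x$. Following [8, 9], for a sample $(x,y)$ from $a$ define
$$\zeta_l(y)=\mathbb E[P_l(a\cdot x)\mid y],\qquad \lambda_l^2=\mathbb E\,\zeta_l(y)^2 .$$
Constants $c,C>0$ do not depend on $d$ or on the size parameters. Norms of functions of $x$ are in $L^2(\pi)$.

**Assumption 1 (bounded regular teacher of exponent $k\ge2$).** The teacher may depend on $d$ and satisfies $|\sigma|\le C$. Moreover:

1. $\lambda_k\ge c$, and $\lambda_l^2\le Cd^{l-k}$ for $1\le l<k$.
2. $\|f_a-f_b\|\to0$ whenever $d\to\infty$ and $|a-b|\to0$.

Examples are $\sigma(g)=\cos g$ for $k=2$ and $\sigma(g)=\operatorname{sign}(g(g^2-2\ln2))$ for $k=3$. Step functions give examples for every $k$ (Appendix A.3).

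**Assumption 2 (smooth teacher).** The teacher is a fixed $C^1$ function whose derivative has polynomial growth. We write $\mu_1=\mathbb E[Z\sigma(Z)]$ for $Z\sim\mathcal N(0,1)$.

## 3 Main results

Limits are taken as $d\to\infty$. Polynomial time refers to arithmetic operations, with unit cost for evaluating $\sigma$ and $\operatorname{sign}\zeta_k$.

**Theorem 1 (exponent $k\ge2$).** Suppose Assumption 1 holds, fix $\varepsilon>0$, and set
$$N_*=\min\Big\{N_0d^{k/2},\ \sqrt{N_0\,d^{k+1}},\ d^k\Big\}.$$

**(a)** There is $c_1=c_1(k,\varepsilon)>0$ with the following property. If $N\le d^{-\varepsilon}N_*$, then for all $L,\widetilde L$, every query-equivariant learner of degree at most $d^{c_1}$ satisfies
$$\mathcal E_M\ge V-o(1),\qquad \mathcal E_G\ge V-o(1).$$

**(b)** If $N\ge d^{\varepsilon}N_*$ and $L,\widetilde L\ge d^{k/2+\varepsilon}$, a polynomial-time query-equivariant learner achieves $\mathcal E_M\to0$. If also $N_0\ge d^{1+\varepsilon}$, the same learner achieves $\mathcal E_G\to0$.

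Part (a) remains true if the learner is told the task vector of every prompt, including the test prompt. The obstacle therefore lies in pretraining, and longer contexts cannot remove it.

**Theorem 2 (smooth teachers).** Suppose Assumption 2 holds, and set
$$N_*'=\max\Big\{d^2,\ \min\Big\{\sqrt{N_0d^3/L},\ d^3/L\Big\}\Big\}.$$

**(a)** For $d\ge3$ and all $N,N_0,L,\widetilde L\ge1$, every query-equivariant learner satisfies
$$\mathcal E_G\ \ge\ V-C\,\frac N{d^2}\,\min\Big\{1,\ \frac Ld\Big(1+\frac N{N_0}\Big)\Big\}.$$
In particular, $\mathcal E_G\ge V-o(1)$ when $N=o(N_*')$.

**(b)** Let $\mu_1\ne0$ and fix $\varepsilon>0$. If $N\ge d^\varepsilon N_*'$, $L\ge d^{1/2+\varepsilon}$ and $N_0,\widetilde L\ge d^{1+\varepsilon}$, a polynomial-time query-equivariant learner achieves $\mathcal E_G\to0$.

Two simpler facts complete the picture. The first extends the familiar diversity threshold to our class of learners. The second shows that, for large pools, the data below the threshold of Theorem 1 can still be informative.

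**Proposition 1.**

**(a)** Under either assumption, if $N_0=o(d)$, every query-equivariant learner has $\mathcal E_G\ge V-o(1)$, for all $N,L,\widetilde L$.

**(b)** Under Assumption 1, if $N,N_0\ge d^{2+\varepsilon}$ and $L,\widetilde L\ge d^{k/2+\varepsilon}$, a query-equivariant learner using exhaustive search achieves $\mathcal E_G\to0$.

Theorem 1 is proved in Appendices B and C, Theorem 2 in Appendix D, and Proposition 1 in Appendix E.

## 4 Phase diagrams

### 4.1 Varying the number of training prompts

The three terms of $N_*$ correspond to three sources of signal.

| Pool size | $N_*$ | Source of signal | Achievable above $N_*$ |
|---|---|---|---|
| $N_0\ll d$ | $N_0d^{k/2}$ | each task separately | memorization only |
| $d\ll N_0\ll d^{k-1}$ | $\sqrt{N_0d^{k+1}}$ | pairs of prompts sharing a task | memorization and generalization |
| $N_0\gg d^{k-1}$ | $d^k$ | prompts with unrelated tasks | memorization and generalization |

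Near the threshold in the middle regime, each task has far fewer queries than the $d^{k/2}$ needed by single-task spectral methods. The learner succeeds by combining the roughly $N^2/N_0$ same-task pairs across the whole pool.

For $k=2$ the middle regime is empty and order $d^2$ prompts suffice, although the teacher has no linear component. For general $k$, the cost $d^k$ without repetition is the square of the single-task cost. By comparison, a kernel learner from [5] that contains degree $k$ has at least order $d^{2k}$ parameters, and is predicted there to converge on that scale of prompts.

### 4.2 Varying task diversity

Substituting powers of $d$ into the results above gives the following.

**Corollary 1 (the diversity window).** Let $N=\lceil d^s\rceil$ and $N_0=\lceil d^t\rceil$. Consider either of two settings.

1. Assumption 1 holds with $k\ge3$, $L,\widetilde L\ge d^{k/2+\varepsilon}$, and $1+k/2<s<k$. Put $t_*=2s-k-1$.
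2. Assumption 2 holds with $\mu_1\ne0$, $L=\lceil d^r\rceil$ for $1/2<r<1$, $\widetilde L\ge d^{1+\varepsilon}$, and $2<s<3-r$. Put $t_*=2s+r-3$.

Then $t_*>1$, and query-equivariant learners have three phases.

- For $t<1$, every learner has $\mathcal E_G\ge V-o(1)$.
- For $1<t<t_*$, a polynomial-time learner has $\mathcal E_G\to0$.
- For $t>t_*$, again $\mathcal E_G\ge V-o(1)$. In setting 1 this holds for learners of degree at most a small power of $d$. In setting 2 it holds for every learner.

For example, take linear regression with $L=d^{3/5}$, $\widetilde L=d^2$ and $N=d^{11/5}$. A pool of $d^{13/10}$ tasks permits vanishing error on new tasks. With a pool of $d^2$ tasks, no query-equivariant learner asymptotically beats the constant prediction.

## 5 Conclusion and Future Work

For query-equivariant learners in the regimes studied here, the cheapest pool for generalization is the smallest one that permits it, of size about $d$. Larger pools remove useful repetitions and can raise the number of prompts by a power of $d$.

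Several questions remain. We have not determined the threshold for training contexts shorter than $d^{k/2}$, or shorter than $\sqrt d$ when $\mu_1\ne0$. Theorem 1 concerns spherical inputs. With Gaussian inputs the norm exposes lower harmonics [9], so the thresholds may differ. Tied embeddings, and next-token training in which an input serves as both query and demonstration, lie outside our setting. It would also be useful to know which gradient-trained networks attain the middle regime.

## A Preliminaries

### A.1 Spherical harmonics

Let $\mathcal H_l$ be the space of traceless symmetric $l$-tensors. It is an irreducible representation of $SO(d)$ of dimension $D_l$, with $D_l\asymp d^l$ for fixed $l$. Write the projection of $a^{\otimes l}$ onto $\mathcal H_l$ as $\gamma_lh_l(a)$, where $\|h_l(a)\|=1$ and $0<\gamma_l\le1$. Put $Q_l=P_l/\sqrt{D_l}$. We use the following standard facts [21].

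- **(H1)** We have $\langle h_l(a),h_l(b)\rangle=Q_l(a\cdot b)$, and $h_l(x)$ has second moment $\mathrm{Id}_{\mathcal H_l}/D_l$ under $\pi$.
- **(H2)** The vectors of $\mathcal H_l$ fixed by the stabilizer of $a$ are the multiples of $h_l(a)$.
- **(H3)** For fixed $l$, $\gamma_l^2=1-O(1/d)$.
- **(H4)** Laplace's formula gives $Q_l(a\cdot x)=\mathbb E_\omega((a+i\omega)\cdot x)^l$, where $\omega$ is a uniform unit vector in $a^\perp$.

Dot products of complex vectors are bilinear, and their norms are Hermitian. By (H1), every $A\in\mathcal H_l\otimes\mathbb C$ satisfies
$$D_l\,\mathbb E_x|\langle A,x^{\otimes l}\rangle|^2\le\|A\|^2.\tag{1}$$

### A.2 The hidden rotation

Since $f_a(x)=f_{Oa}(Ox)$, Definition 1 implies that the errors of a query-equivariant learner are unchanged in the following *rotated model*. Demonstrations still come from $a_\mu$, while the label of each query, including the test query, comes from $Oa_\mu$.

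This holds for every $O$, conditionally on the pool. We may therefore draw $O$ at random and hide it from the learner. Except in Appendix E, we take $O$ to be Haar distributed and independent of the pool.

### A.3 Examples of teachers

Let $G=\sqrt d\,a\cdot x$. Its density is bounded uniformly in $d\ge3$. Condition 2 of Assumption 1 therefore holds for step functions with boundedly many steps, and it also holds for Lipschitz functions.

For $\cos g$, evenness gives $\lambda_1=0$, and the nonzero second Hermite coefficient gives $\lambda_2\ge c$. For a teacher with values $\pm1$, the likelihood of $y$ is affine in $\sigma(G)$, so $\lambda_l\asymp|\mathbb E[\sigma(G)P_l(a\cdot x)]|$.

The Hobby–Rice theorem provides a $\pm1$-valued function with at most $k$ sign changes $t_i$ that is orthogonal to $1,G,\dots,G^{k-1}$. The product $\sigma(g)\prod_i(g-t_i)$ has constant sign, so there are exactly $k$ sign changes. Also $\mathbb E\prod_i|G-t_i|\ge c$, which gives $\lambda_k\ge c$.

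For the odd teacher $\operatorname{sign}(g(g^2-t^2))$ we have $\lambda_2=0$. Direct integration gives
$$|\mathbb E[\sigma(G)G]|\asymp\big|2(1-t^2/d)^{(d-1)/2}-1\big|,$$
which is $O(1/d)$ for $t^2=2\ln2$. Correlation with $G(G^2-t^2)$ then gives $\lambda_3\ge c$.

## B Proof of Theorem 1(a)

We work in the rotated model. Subtracting a constant from the labels and predictions, we assume $\mathbb E_xf_a(x)=0$.

### B.1 Reduction to cumulants

Let $\phi$ be the noise density and $p_Y$ the label density. Let $q(y)$ and $\bar q(y)$ be the infimum and supremum of $\phi(y-s)$ over $|s|\le C$, where $C$ bounds $\sigma$. Then $\bar q/q\le Ce^{C|y|}$. Put $c_0=\int q$ and $\mathsf Q=\pi\otimes(q(y)\,dy/c_0)$.

Let $\mathsf P_b$ be the law of a sample from task $b$, and let $\mathsf P_0=\pi\otimes p_Y(y)\,dy$. Then
$$\mathsf P_b\ge c_0\mathsf Q,\qquad \mathsf P_b=\mathsf P_0+r_b\,\mathsf Q,\qquad r_b(x,y)=\sum_{l\ge1}\frac{c_0\zeta_l(y)p_Y(y)}{q(y)}P_l(b\cdot x).$$
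All these densities belong to $L^2(\mathsf Q)$, and $r_b$ has $\mathsf Q$-mean zero.

The $l$-th term has squared norm $c_0\Lambda_l$, where $\Lambda_l=\int\zeta_l^2p_Y^2/q$. We have
$$\Lambda_l\le C\quad(l\ge1),\qquad \Lambda_l\le d^{\,l-k+o(1)}\quad(l<k).\tag{2}$$
The first bound follows from $|\zeta_l|p_Y\le\bar q$. For the second, split the integral at $|y|=(\log d)^{2/3}$. The inner part is at most $d^{o(1)}\lambda_l^2$, and the outer part is smaller than every power of $1/d$.

Condition on the pool, the indices, $a_0$, all demonstrations, the seed and $x_0$. The rotation $O$ remains Haar, and the prediction is a function $F(z_1,\dots,z_N)$. The target is $t(O)=f_{Oa_0}(x_0)$. For $S\subseteq\{1,\dots,N\}$, define
$$\kappa_S(z_S)=\kappa\big(t,\ (r_{Oa_\mu}(z_\mu))_{\mu\in S}\big),$$
where $\kappa$ denotes the joint cumulant over $O$. Let $\kappa_S^{\le K}$ be its projection onto harmonics of total degree at most $K$ in $x_S$.

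**Lemma 1.** If $F$ has degree at most $K$, then
$$\mathbb E(t-F)^2\ge\mathbb Et^2-\Gamma,\qquad \Gamma=\sum_Sc_0^{-|S|}\|\kappa_S^{\le K}\|^2_{L^2(\mathsf Q^S)}.$$

*Proof.* We may assume $\mathbb EF^2<\infty$, which implies $F\in L^2(\mathsf Q^N)$.

Since $\mathsf P_b\ge c_0\mathsf Q$, we have $\operatorname{Var}_{\mathsf P_b}\varphi\ge c_0\operatorname{Var}_{\mathsf Q}\varphi$. Hence
$$\varphi\mapsto\big(\mathbb E_{\mathsf P_b}\varphi,\ \sqrt{c_0}\,(\varphi-\mathbb E_{\mathsf Q}\varphi)\big)$$
is a contraction from $L^2(\mathsf P_b)$ to $\mathbb R\oplus L^2(\mathsf Q)$.

Define $F_S$ by integrating each $z_\mu$, $\mu\notin S$, against $\mathsf P_{Oa_\mu}$, centering each remaining variable under $\mathsf Q$, and averaging over $O$. Tensorizing the contractions and applying Jensen's inequality in $O$ gives
$$\sum_Sc_0^{|S|}\|F_S\|^2\le\mathbb EF^2.\tag{3}$$

Write $r_\mu=r_{Oa_\mu}(z_\mu)$. The moment–cumulant formula reads
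$$\mathbb E_O\Big[t\prod_{\mu\in U}r_\mu\Big]=\sum_{S\subseteq U}\kappa_S\ \mathbb E_O\prod_{\mu\in U\setminus S}r_\mu .$$
Expand $\bigotimes_\mu(\mathsf P_0+r_\mu\mathsf Q)$, insert this formula, and sum over $U\supseteq S$. This gives the identity of signed measures
$$\mathbb E_O\Big[t\bigotimes_\mu\mathsf P_{Oa_\mu}\Big]=\sum_S(\kappa_S\mathsf Q^S)\otimes\mathbb E_O\bigotimes_{\mu\notin S}\mathsf P_{Oa_\mu}.$$
Since $\kappa_S$ is centered in each variable, $\mathbb E[tF]=\sum_S\langle\kappa_S,F_S\rangle$. Each $F_S$ has degree at most $K$. Cauchy–Schwarz and (3) give $(\mathbb E[tF])^2\le\Gamma\,\mathbb EF^2$, and the claim follows. ∎

Expand $t=\sum_{j\ge1}b_jP_j(x_0\cdot Oa_0)$, with $\sum_jb_j^2=V$. Since $\kappa_\emptyset=0$, orthogonality gives
$$\mathbb E_{x_0}\Gamma=\sum_{l_0\ge1}b_{l_0}^2\sum_{S\ne\emptyset}\ \sum_{\substack{l_\mu\ge1\ (\mu\in S)\\ m\le K}}\ \prod_{\mu\in S}\Lambda_{l_\mu}\ \Big\|\kappa\big((P_{l_\mu}(x_\mu\cdot Oa_\mu))_{\mu\in S\cup\{0\}}\big)\Big\|^2,\tag{4}$$
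where $m=\sum_{\mu\in S}l_\mu$.

The last cumulant is an invariant element of $\mathcal H_{l_0}\otimes\bigotimes_{\mu\in S}\mathcal H_{l_\mu}$. It vanishes if $l_0>m$, because $\mathcal H_{l_0}$ does not occur in $(\mathbb R^d)^{\otimes m}$. We may therefore assume $e:=l_0+m\le2m$.

### B.2 Cumulants of a Haar rotation

Let $w_1,\dots,w_e\in\mathbb C^d$. We call their indices *legs*, and partition the legs into nonempty blocks $B_0,\dots,B_p$. Put $X_B=\bigotimes_{i\in B}Ow_i$.

A perfect matching $\mathfrak p$ of the legs defines a multigraph on the blocks. Let $c(\mathfrak p)$ be its number of connected components.

**Lemma 2.** If $e\le d/2$, then
$$\|\kappa(X_{B_0},\dots,X_{B_p})\|\le(4e)^{2e}d^{-e/4}\max_{\mathfrak p}\ d^{1-c(\mathfrak p)}\prod_{\{i,j\}\in\mathfrak p}|w_i\cdot w_j|.$$
The maximum is zero when $e$ is odd.

*Proof.* Put $v_i=Ow_i$, and let $\Phi$ be an entire function of $v_2,\dots,v_e$. By Haar invariance, applying the generator $\sum_i(v_{i\alpha}\partial_{i\beta}-v_{i\beta}\partial_{i\alpha})$ to $v_{1\beta}\Phi$ gives a function of mean zero. Summing over $\beta$ yields
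$$(d-1)\,\mathbb E[v_{1\alpha}\Phi]=\sum_{i\ge2}\mathbb E\Big[(w_1\cdot w_i)\,\partial_{i\alpha}\Phi-v_{i\alpha}\sum_\beta v_{1\beta}\,\partial_{i\beta}\Phi\Big].\tag{5}$$

Suppose $1\in B_0$, and fix one entry $Y_s$ of each tensor $X_{B_s}$. Their cumulant is the coefficient of $\theta_1\cdots\theta_p$ in
$$\mathbb E\big[Y_0\,\mathrm e^{\sum_{s\ge1}\theta_sY_s}\big]\big/\mathbb E\,\mathrm e^{\sum_{s\ge1}\theta_sY_s}.$$
Apply (5) to the numerator. The first term on the right deletes legs $1$ and $i$ and inserts $(w_1\cdot w_i)I_d$, whose norm is $\sqrt d\,|w_1\cdot w_i|$. The second term exchanges two tensor indices, which preserves norms. If $i\in B_s$ with $s\ge1$, differentiation also produces the factor $\theta_s$, so $B_s$ is merged into $B_0$.

Write $J(B_0;\mathcal B)$ for the norm of the cumulant with first block $B_0$ and remaining blocks $\mathcal B$. Moving the $|B_0|-1$ internal exchanges to the left gives
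$$\begin{aligned}(d-|B_0|)\,J(B_0;\mathcal B)\le{}&\sum_{i\in B_0\setminus\{1\}}\sqrt d\,|w_1\cdot w_i|\,J(B_0\setminus\{1,i\};\mathcal B)\\&+\sum_{B\in\mathcal B}\sum_{i\in B}\sqrt d\,|w_1\cdot w_i|\,J((B_0\cup B)\setminus\{1,i\};\mathcal B\setminus\{B\})\\&+\sum_{B\in\mathcal B}\sum_{i\in B}J(B_0\cup B;\mathcal B\setminus\{B\}).\end{aligned}$$
The boundary values are $J(\emptyset;\emptyset)=1$ and $J(\emptyset;\mathcal B)=0$ for $\mathcal B\ne\emptyset$.

Iterate this inequality, using $d-|B_0|\ge d/2$. A nonzero history consists of $e/2$ pairings, which form a matching $\mathfrak p$, and $s\le p$ merges of the last type. Its weight is at most
$$2^{e/2+s}d^{-e/4-s}\prod_{\{i,j\}\in\mathfrak p}|w_i\cdot w_j|.$$
The pairings and these $s$ merges connect all the blocks, so $s\ge c(\mathfrak p)-1$. There are at most $2e$ steps and at most $2e$ choices per step. Summing over histories proves the lemma. ∎

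### B.3 Averaging over the pool

Fix $S$, the degrees $l_\mu$ and the task indices. Partition $S\cup\{0\}$ into *classes* that share a task. The class of $0$ is the *root*. For generalization it is a singleton.

Give each $\mu\in S\cup\{0\}$ a block of $l_\mu$ legs. Call a matching *admissible* if it pairs no two legs of the same block. Let $\chi(\mathfrak p)$ count its pairs between different classes.

**Lemma 3.** If $e\le d/2$, the squared norm in (4), averaged over the task vectors, is at most
$$(4e)^{5e}\max_{\mathfrak p\text{ admissible}}d^{-e/2-\chi(\mathfrak p)-2(c(\mathfrak p)-1)}.$$

*Proof.* Apply (H4) to each factor, with conditionally independent vectors $\omega_\mu$. Put $w_\mu=a_\mu+i\omega_\mu$ on every leg of block $\mu$. Since $w_\mu\cdot w_\mu=0$, the tensor $(Ow_\mu)^{\otimes l_\mu}$ is traceless. Jensen's inequality, the tensorized form of (1), and Lemma 2 bound the average by
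$$(4e)^{4e}d^{-e/2}\sum_{\mathfrak p}d^{2-2c(\mathfrak p)}\ \mathbb E\prod_{\{i,j\}\in\mathfrak p}|w_i\cdot w_j|^2 .$$

Inadmissible matchings contribute zero. A pair within a class contributes at most $4$. For a pair between classes, $w_i\cdot w_j$ is a sum of four inner products of independent uniform unit vectors, up to phases. Its $L^{2\chi}$ norm is therefore at most $4\sqrt{2\chi/d}$.

By Hölder's inequality and $2\chi\le e$, the expectation is at most $(16e)^{e/2}d^{-\chi}$. There are at most $e^{e/2}$ matchings. ∎

### B.4 The counting inequality

This step determines the threshold. Put $\nu=N_*/(N_0d^{k/2})$. The three terms of $N_*$ give
$$\nu\le1,\qquad N_0\nu^2\le d,\qquad N_0\nu\le d^{k/2}.\tag{6}$$
Define $u_l=\nu d^{(l-k)/2}$ for $l\le k$, and $u_l=\nu d^{-1/2}$ for $l>k$. Let $\delta=\min\{\varepsilon/(2k+2),1/2\}$. By (2) and $N\le d^{-\varepsilon}N_*$, for large $d$ and all $l\ge1$,
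$$\frac N{N_0}\Lambda_l\,d^{-l/2}\le d^{-\delta l}u_l.\tag{7}$$

**Lemma 4.** If there are $v$ non-root classes, every admissible matching satisfies
$$N_0^v\prod_{\mu\in S}u_{l_\mu}\le d^{\chi(\mathfrak p)+c(\mathfrak p)-1}.$$

*Proof.* Form the multigraph whose vertices are the classes and whose edges are the $\chi$ pairs between classes. It has at most $c(\mathfrak p)$ components.

Give each non-root class $T$ the weight $\Omega_T=N_0\prod_{\mu\in T}u_{l_\mu}$. The factors from the root class are at most $1$ and can be dropped. Set $\beta=\max\{1,\nu\sqrt d\}$, so that $1\le\beta\le\sqrt d$. We claim that a non-root class of degree $g$ satisfies
$$\Omega_T\le d\quad(g=0),\qquad \Omega_T\le d^{g/2}\beta^{2-g}\quad(g\ge1).\tag{8}$$
The second bound is nondecreasing in $g$ and equals $d$ at $g=2$.

*Classes with at least two elements.* By (6), $\Omega_T\le N_0\nu^2\le d$. This settles all $g\ne1$. If $g=1$, the class has an odd number of legs, and there are two cases.

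- If $|T|\ge3$, then $\Omega_T\le d\nu\le\sqrt d\,\beta$.
- If $|T|=2$, one of the two degrees $l_\mu$ differs from $k$, so $\Omega_T\le\sqrt d$.

*Singleton classes.* Admissibility gives $g=l_\mu$. We first check that
$$N_0\nu\le d^{k/2}\beta^{2-k}.\tag{9}$$
For $\beta=1$ this is part of (6). For $\beta=\nu\sqrt d$ it says $N_0\nu^{k-1}\le d$. This follows from the last inequality in (6) when $k=2$, and from the first two when $k\ge3$.

Now (9) gives (8) for $g\ge k$ by monotonicity. For $g<k$, it gives $\Omega_T\le d^{g/2}\beta^{2-k}\le d^{g/2}\beta^{2-g}$. This proves (8).

Multiply (8) over a component with $\chi'$ edges and $v'$ non-root vertices. If it does not contain the root, then $\chi'\ge v'-1$. When $\chi'\ge1$, its weight is at most
$$d^{\chi'}\beta^{2(v'-\chi')}\le d^{\chi'+1}.$$
An isolated vertex obeys the same final bound.

If the component contains the root, of degree $g_0$, then $\chi'\ge v'$. Its weight is at most
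$$d^{\chi'}(\beta/\sqrt d)^{g_0}\beta^{2(v'-\chi')}\le d^{\chi'}.$$
Multiplying over components proves the lemma. ∎

### B.5 Final summation

There are at most $N^p$ sets $S$ of size $p$. For either test distribution, a given partition of $S\cup\{0\}$ with $v$ non-root classes has probability at most $N_0^{v-p}$.

Fix $p$, the degrees and the partition pattern. By Lemma 3, (7) and Lemma 4, their total contribution to the expectation of (4) is at most
$$b_{l_0}^2(4e)^{5e}\,N_0^v\prod_{\mu\in S}\Big(\frac N{N_0}\Lambda_{l_\mu}d^{-l_\mu/2}\Big)\max_{\mathfrak p}d^{-\chi-2(c-1)}\le b_{l_0}^2(8m)^{10m}d^{-\delta m}.$$
For each $m$, there are at most $2^m$ degree sequences, and at most $(2m)^m$ patterns for each sequence. Hence
$$\mathbb E\Gamma\le V\sum_{m=1}^K\big((8m)^{11}d^{-\delta}\big)^m.$$
For $K\le d^{\delta/12}$ this tends to zero, and the condition $e\le d/2$ holds for large $d$. Lemma 1 proves Theorem 1(a) with $c_1=\delta/12$. ∎

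## C Proof of Theorem 1(b)

We may assume $\varepsilon\le1$. We discard surplus prompts and demonstrations, so that the input has polynomial size. We also add independent $\mathcal N(0,\Delta)$ noise to the test demonstrations, giving them the same law as training demonstrations.

Matrix norms without subscripts are operator norms. The symbol $\lesssim$ hides powers of $\log d$. Ties are broken uniformly at random.

### C.1 A product estimator

**Lemma 5.** Let $X$ be a random matrix with $m$ rows and mean $M$, and put $\Xi=X-M$. Let $u$ be a unit vector with $s=|M^\top u|^2>0$. Write $P_\perp=I-uu^\top$ and $\gamma=\sup_{\|A\|_F=1}\mathbb E\langle\Xi,A\rangle^2$. Suppose that
$$\frac{\|P_\perp M\|^2}s,\qquad \frac{\|\mathbb E\Xi^\top\Xi\|}s,\qquad \frac{\|\mathbb E\Xi^\top\Xi\|\,\|\mathbb E\Xi\Xi^\top\|}{s^2},\qquad \frac{\gamma\|M\|_F^2}{s^2}\tag{10}$$
are all at most $\eta\le1$. For independent copies of $X$, set $\Pi=X_1X_2^\top\cdots X_{2p-1}X_{2p}^\top$. Then
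$$\mathbb E\|s^{-p}\Pi-uu^\top\|_F^2\le C_p(\eta+m\eta^p).$$

*Proof.* Put $E=X_1X_2^\top/s-uu^\top$, so that
$$sE=(MM^\top-suu^\top)+M\Xi_2^\top+\Xi_1M^\top+\Xi_1\Xi_2^\top .$$
The first term has norm at most $3s\sqrt\eta$, and $\|M\|^2\le2s$. Applied to a fixed unit vector, the other three terms have mean squared norms at most
$$\gamma\|M\|_F^2,\qquad 2s\|\mathbb E\Xi^\top\Xi\|,\qquad \|\mathbb E\Xi^\top\Xi\|\,\|\mathbb E\Xi\Xi^\top\|.$$
Thus $\mathbb E|Ew|^2\le C\eta|w|^2$ for every fixed $w$. The same holds for $E^\top$, which has the same law.

Expand $s^{-p}\Pi=\prod_{i=1}^p(uu^\top+E_i)$. The term $E_1\cdots E_p$ has mean squared Frobenius norm at most $m(C\eta)^p$. Every mixed term has the form $(Au)(B^\top u)^\top$, where $A,B$ are independent and together contain at least one $E_i$. Its mean squared norm is at most $C_p\eta$. ∎

If $m\le d^2$ and $\eta\le d^{-c}$, a constant $p$ therefore suffices for the top left singular vector of $\Pi$ to approximate $\pm u$, with polynomially small error and probability $1-o(1)$.

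### C.2 Learning one task

Write $h=h_k$, $D=D_k$ and $\psi=\operatorname{sign}\zeta_k$. By Hölder's inequality and $\|\zeta_k\|_4\le\|P_k\|_4\le C$,
$$\theta_0:=\mathbb E[\psi(y)P_k(a\cdot x)]=\mathbb E|\zeta_k|\ge\lambda_k^3/\|\zeta_k\|_4^2\ge c.$$
Define $g(z)=\sqrt D\,\psi(y)h(x)/\theta_0$. For a sample from $a$, (H1) and (H2) give
$$\mathbb Eg=h(a),\qquad \mathbb E\langle g,A\rangle^2\le C\|A\|^2.\tag{11}$$
The function $s\mapsto\mathbb E\psi(s+\xi)$ is $C$-Lipschitz. The first identity in (11) and Bessel's inequality therefore imply
$$\|h(a)-h(b)\|\le C\|f_a-f_b\|.\tag{12}$$

From now on we view $k$-tensors as $d\times d^{k-1}$ matrices, and write $H(a)$ for the matrix of $h(a)$.

Suppose we have at least $d^{k/2+\varepsilon'}$ samples from $a$, for a fixed $\varepsilon'>0$. Split them into $2p+1$ batches of size $n$, and let $X_i$ be the average of $g$ over batch $i$. Apply Lemma 5 with $M=H(a)$ and $u=a$. By (H3), $s=1-O(1/d)$, and $\|P_\perp M\|_F^2=1-s$. By (11), the four ratios in (10) are at most
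$$C/d,\qquad Cd/n,\qquad Cd^k/n^2,\qquad C/n.$$
The top left singular vector of $\Pi$ thus converges to $\pm a$. Choose its sign by least squares on the last batch, and call the result $\widehat a$. Assumption 1 and (12) give, in probability,
$$\min_\pm|\widehat a\pm a|\to0,\qquad \|f_{\widehat a}-f_a\|\to0,\qquad \|h(\widehat a)-h(a)\|\to0.\tag{13}$$

The routine is rotation equivariant. Hence $\widehat a$ is uniform when $a$ is uniform. Also, by (H2), $\mathbb E[H(\widehat a)\mid a]=\theta H(a)$ with $\theta\to1$.

Apply this routine to the demonstrations of each prompt, obtaining $\widehat a_1,\dots,\widehat a_N$, and to the test context, obtaining $\widehat a_0$.

### C.3 Small pools

Suppose $N_0\le d^{1+\varepsilon/2}$. Since $N_*\ge d^{k/2}\min\{N_0,d\}$, we have $N/N_0\ge d^{k/2+\varepsilon/2}$.

Select the training prompts with $|\widehat a_\mu\cdot\widehat a_0|\ge1/2$. For a prompt with a different task from the test prompt, these two vectors are independent and uniform. Such a prompt is selected with probability at most $2\mathrm e^{-cd}$, so with probability $1-o(1)$ none is selected.

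If the test task belongs to the pool, then with probability $1-o(1)$ it has at least $N/(2N_0)$ prompts. By (13) and Markov's inequality, at least half of them are selected, again with probability $1-o(1)$.

The selection uses only demonstrations. Conditionally on the tasks and demonstrations, the selected queries are therefore independent samples from $a_0$. Run the routine of C.2 on them to get $b$, and predict $f_b(x_0)$. Predict zero if too few were selected.

By (13) and boundedness, $\mathcal E_M\to0$. Rotating the training queries rotates $b$, so the learner is query-equivariant.

### C.4 Large pools

Suppose $N_0>d^{1+\varepsilon/2}$. Split the prompts into $2p+1$ batches of size $n\asymp N$. For each batch, form the $d^2\times d^{2k-2}$ matrix
$$X=\frac1n\sum_\mu g(z_\mu)\otimes H(\widehat a_\mu),$$
where $\otimes$ is the Kronecker product. Given the pool, the batches are i.i.d. with mean
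$$M=\frac\theta{N_0}\sum_jT(a^j),\qquad T(a)=H(a)\otimes H(a).$$
We verify Lemma 5 conditionally on the pool, with $u=\operatorname{vec}(I_d)/\sqrt d$. Put $\rho=N_0^{-1}+d^{1-k}$.

We use the matrix Bernstein and Chernoff inequalities [22] in the following form. Let $\bar Y$ be the average of $N_0$ independent copies of a matrix $Y$ of polynomial dimensions, with $\|Y\|\le1$. With probability $1-o(1)$,
$$\|\bar Y-\mathbb EY\|^2\lesssim\frac{\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}}{N_0}+\frac1{N_0^2}.\tag{14}$$
If $Y\succeq0$, then also $\|\bar Y\|\lesssim\|\mathbb EY\|+1/N_0$. All estimates below hold with probability $1-o(1)$ over the pool.

**Step 1: the signal.** Let $A=N_0^{-1}\sum_jH(a^j)^\top H(a^j)$. Then $s=\theta^2\|A\|_F^2/d$.

The matrix $A$ has trace $1$ and size $d^{k-1}$, so $\|A\|_F^2\ge d^{1-k}$. Its summands are positive semidefinite and $\|H(a)\|\ge c$, so also $\|A\|_F^2\ge c/N_0$. Hence
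$$s\ge c\rho/d.\tag{15}$$

**Step 2: the rest of the mean.** Under $R\mapsto R\otimes R$, the space $u^\perp$ splits into traceless symmetric and antisymmetric matrices. For $d\ge5$, both are irreducible and have dimension at least $d^2/3$. An invariant positive semidefinite operator on $u^\perp$ therefore has norm at most $3/d^2$ times its trace.

Since $\|T\|_F=1$ and $\|\mathbb ET\|_F^2=\mathbb EQ_k(a\cdot a')^2=1/D$, we obtain
$$\|\mathbb EP_\perp TT^\top P_\perp\|\le3/d^2,\qquad \|P_\perp\mathbb ET\|^2\le3/(Dd^2).$$
Also $T^\top T\preceq I\otimes H^\top H$, so (H1) gives $\|\mathbb ET^\top T\|\le Cd^{1-k}$. Applying (14) to $P_\perp T$ yields
$$\|P_\perp M\|^2\lesssim d^{-k-2}+\frac{d^{-2}+d^{1-k}}{N_0}+\frac1{N_0^2}\lesssim\Big(\frac1d+\frac d{N_0}\Big)\frac\rho d.\tag{16}$$

**Step 3: the noise.** Let $\widehat a$ come from a random prompt, and write $\widehat H=H(\widehat a)$. Its second moments given the pool are averages of $N_0$ independent positive semidefinite matrices. Since $\widehat a$ is unconditionally uniform, (H1) and the Chernoff bound give
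$$\|\mathbb E[\widehat H^\top\widehat H\mid\text{pool}]\|\lesssim\rho,\qquad \|\mathbb E[\operatorname{vec}\widehat H\,(\operatorname{vec}\widehat H)^\top\mid\text{pool}]\|\lesssim\rho,$$
$$\|\mathbb E[\widehat H\widehat H^\top\mid\text{pool}]\|\lesssim1/d,\qquad \|\mathbb E[\widehat a\widehat a^\top\mid\text{pool}]\|\lesssim1/d.\tag{17}$$

Given its task, the query of a prompt is independent of $\widehat a$. By (11), $\mathbb Eg^\top g\preceq Cd\,I$ and $\mathbb Egg^\top\preceq Cd^{k-1}I$ for every task. Consequently, given the pool,
$$\|\mathbb E\Xi^\top\Xi\|\lesssim d\rho/n,\qquad \|\mathbb E\Xi\Xi^\top\|\lesssim d^{k-2}/n,\qquad \gamma\lesssim\rho/n.$$
Finally, the mean of $\|M\|_F^2$ over the pool is at most $1/N_0+1/D$. Markov's inequality gives $\|M\|_F^2\lesssim\rho$.

**Step 4: the predictor.** By (15), (16) and Step 3, the four ratios in (10) are bounded, up to logarithms, by
$$\frac1d+\frac d{N_0},\qquad \frac{d^2}n,\qquad \frac{d^{k+1}}{\rho n^2}\le\frac{N_*^2}{n^2},\qquad \frac{d^2}n .$$
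Here $N_*\ge d^2$, so all four are $\lesssim d^{-\varepsilon/2}$.

Take $p>1+4/\varepsilon$. Reshape the top left singular vector of $\Pi$ into a $d\times d$ matrix and multiply by $\sqrt d$. By Lemma 5, the result $W$ satisfies
$$\min_\pm\|W\pm I\|_F^2/d\le d^{-\varepsilon/4}$$
with probability $1-o(1)$. We predict
$$\widehat y=\sigma\Big(\sqrt d\ \frac{x_0^\top W\widehat a_0}{|W\widehat a_0|}\Big),$$
or zero if the denominator vanishes. The sign of $W$ is chosen by least squares on the last batch.

For the sign with $W\approx I$, we have $|W\widehat a_0-\widehat a_0|\to0$ in probability. This follows from (17) for a pool task, and from uniformity of $\widehat a_0$ for a fresh task. By (13), both errors then tend to zero.

It remains to check the choice of sign. Pass to a subsequence along which $\|f_a-f_{-a}\|$ converges. If the limit is zero, both signs have vanishing errors. Otherwise the wrong sign has memorization error bounded away from zero, and the last batch rejects it with probability $1-o(1)$.

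Rotating the training queries conjugates $\Pi$ by $O\otimes I$ and replaces $W$ by $OW$. The learner is therefore query-equivariant. All matrices have polynomial size, which completes the proof. ∎

## D Proof of Theorem 2

By the mean value theorem and Hölder's inequality, Assumption 2 gives
$$\|f_a-f_b\|\le C|a-b|.\tag{18}$$

### D.1 Lower bound

We use the following transport inequality [23]. On a compact connected manifold with Ricci curvature at least $\varrho>0$, any probability measure can be coupled with normalized volume so that the mean squared distance is at most $2\,\mathrm{KL}/\varrho$. Here $\mathrm{KL}$ is its relative entropy with respect to normalized volume. We have $\varrho=d-2$ on $\mathbb S^{d-1}$, and $\varrho=(d-2)/4$ on $SO(d)$ with the Frobenius metric.

**Step 1: one query.** Let $a\sim\pi$, and let $U$ be any observation of $a$. Let $z$ be a sample from $a$, independent of $U$ given $a$. As before, $\mathsf P_a$ denotes its law given $a$, and $\mathsf P_0=\int\mathsf P_b\,d\pi(b)$ is its marginal law.

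Given $U$, couple the posterior of $a$ with $b\sim\pi$. Joint convexity of relative entropy, (18) and the transport inequality give
$$I(z;U)\le\mathbb E\,\mathrm{KL}(\mathsf P_a\|\mathsf P_b)=\frac{\mathbb E\|f_a-f_b\|^2}{2\Delta}\le C\min\{1,\ I(a;U)/d\}.\tag{19}$$
Taking $U=a$ shows that one sample carries at most $C$ nats about $a$. Hence $m$ conditionally independent samples carry at most $Cm$.

**Step 2: the dataset.** Work in the rotated model, and reveal the indices $\tau$. Compare the law of $\mathcal D$ given $(O,\tau)$ with the law that keeps the demonstrations and draws the queries independently from $\mathsf P_0$. The latter law does not depend on $O$. The chain rule therefore gives
$$I(O;\mathcal D)\le I(O;\mathcal D\mid\tau)\le\sum_\mu I\big(z_\mu;\ \text{demonstrations},z_1,\dots,z_{\mu-1}\mid O,\tau\big).$$

Let $n_\mu$ count the prompts with index $\tau^\mu$. Given $(O,\tau)$, only their at most $(L+1)n_\mu$ samples carry information about $Oa_\mu$. Since $\mathbb En_\mu\le1+N/N_0$, (19) yields
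$$I(O;\mathcal D)\le CN\min\Big\{1,\ \frac Ld\Big(1+\frac N{N_0}\Big)\Big\}.$$

**Step 3: prediction.** Reveal the fresh task $a_0$. The optimal predictor is then $\mathbb E[f_{Oa_0}(x_0)\mid\mathcal D,a_0,x_0]$, and its error is $V$ minus its variance.

Given $\mathcal D$, couple the posterior of $O$ with a Haar rotation $O'$, independently of $(a_0,x_0)$. The conditional mean of $f_{O'a_0}(x_0)$ is constant. By Jensen's inequality and (18), the variance of the predictor is at most
$$\mathbb E\|f_{Oa_0}-f_{O'a_0}\|^2\le\frac Cd\,\mathbb E\|O-O'\|_F^2\le\frac{C\,I(O;\mathcal D)}{d^2}.$$
Combining this with Step 2 proves (a). ∎

### D.2 Upper bound

Assume $\varepsilon\le1/2$. Discard data so that $L\le d$, $N=\lceil d^\varepsilon N_*'\rceil$ and $\widetilde L=\lceil d^{1+\varepsilon}\rceil$. Capping $L$ at $d$ does not change $N_*'$.

Let $\theta_1=\mathbb E[G\sigma(G)]$, where $G=\sqrt d\,a\cdot x$. Then $\theta_1\to\mu_1\neq0$. Put $g(z)=\sqrt d\,yx/\theta_1$. For a sample from $a$, we have $\mathbb Eg=a$ and $\|g\cdot w\|_{L^q}\le C_q|w|$ for every fixed $q$. Let $v_\mu$ be the average of $g$ over the demonstrations of prompt $\mu$.

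**Step 1: grouping prompts.** The Marcinkiewicz–Zygmund inequality gives $\|(v_\mu-a_\mu)\cdot w\|_{L^q}\le C_q|w|/\sqrt L$, conditionally on the task. Hence $\||v_\mu|\|_{L^q}\le C_q\sqrt{d/L}$. Conditional independence then gives, for $\mu\neq\mu'$,
$$\|v_\mu\cdot v_{\mu'}-a_\mu\cdot a_{\mu'}\|_{L^q}\le C_q\sqrt d/L\le C_qd^{-\varepsilon}.$$
For distinct tasks, $\|a_\mu\cdot a_{\mu'}\|_{L^q}\le C_q/\sqrt d$. Take $q$ large and use a union bound over all pairs. With probability $1-o(1)$, the test $v_\mu\cdot v_{\mu'}>1/2$ identifies exactly the pairs that share a task.

**Step 2: estimating the attention matrix.** Let $\bar v_\mu$ be the average of $v_\mu$ and the vectors that pass this test with it. Set
$$W=\frac dN\sum_\mu g(z_\mu)\bar v_\mu^\top .$$
With probability $1-o(1)$, this equals the matrix $W^\circ$ built from the true groups.

Given $\tau$, the groups contribute independently to $W^\circ$. A group of size $n_j$ has mean contribution $(n_j/N)I$. Summing variances gives
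$$\begin{aligned}\frac{\mathbb E\|W^\circ-I\|_F^2}d&\le\frac{Cd}{N^2}\,\mathbb E\sum_{j:n_j\ge1}n_j^2\Big(1+\frac d{n_j}\Big)\Big(1+\frac d{n_jL}\Big)\\&\le C\Big(\frac d{N_0}+\frac{d^2}N+\frac{d^3\min\{N,N_0\}}{LN^2}\Big).\end{aligned}$$
All three terms tend to zero under the hypotheses.

**Step 3: prediction.** Let $v_0$ be the average of $g$ over the test demonstrations. It is isotropic and independent of the training data, and $\mathbb E|v_0-a_0|^2\le Cd/\widetilde L\to0$. Therefore $|Wv_0-a_0|\to0$ in probability.

Predict $f_b(x_0)$ with $b=Wv_0/|Wv_0|$, taking $b$ uniform if $Wv_0=0$. Since $|b-a_0|\le2$, (18) gives $\mathcal E_G\to0$. Rotating the training queries replaces $W$ by $OW$, so the learner is query-equivariant. ∎

## E Proof of Proposition 1

**(a)** Let $U$ be the span of the pool. In the rotated model, draw $O$ from Haar measure on the subgroup that fixes $U$ pointwise. Given the pool and the test task, everything seen by the learner is independent of $O$. The best prediction is therefore $\mathbb E_Of_{Oa_0}(x_0)$.

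The direction of the $U^\perp$ component of $Oa_0$ is uniform. Construct $b\sim\pi$ with that same direction in $U^\perp$, and with an independently drawn component in $U$. Then $b$ is independent of $a_0$ and the pool, and
$$\mathbb E|Oa_0-b|^2\le CN_0/d\to0.$$
Since $\mathbb E_bf_b(x_0)$ is constant, Jensen's inequality gives $V-\mathcal E_G\le\mathbb E\|f_{Oa_0}-f_b\|^2\to0$.

**(b)** Take a $1/d$-net of $SO(d)$ in operator norm, of size at most $\exp(Cd^2\log d)$. Multiply it on the left by an independent Haar rotation, which makes the following procedure query-equivariant.

Using the estimates $\widehat a_\mu$ from C.2, choose $R$ in the net to minimize
$$\frac1N\sum_\mu\big(f_{R\widehat a_\mu}(x_\mu)^2-2y_\mu f_{R\widehat a_\mu}(x_\mu)\big),$$
and predict $f_{R\widehat a_0}(x_0)$.

The summands are uniformly subgaussian. Apply Hoeffding's inequality over the prompts given the pool, then over the pool, with a union bound over the net. With probability $1-o(1)$, the objective is uniformly within
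$$C\sqrt{d^2\log d/\min\{N,N_0\}}=o(1)$$
of the generalization error of $R$ minus $\|f_a\|^2$.

Some element of the net is within $1/d$ of the identity. By (13) and Assumption 1, its error tends to zero. The same therefore holds for the minimizer in probability, and boundedness gives $\mathcal E_G\to0$. ∎
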